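# Keep Your Best Friend: Personalized Federated Learning with Optimal Collaborator Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture-based personalized federated learning, $K$ clients train a pool of models and each decides how much weight to give each model. The convergence theorem for FedeRiCo (Sui et al., 2022) assumes all-to-all communication, and it certifies neither that the weights are optimal nor that a client's model is stationary for its own loss. We give a decentralized method with both guarantees under weaker assumptions. With $M$ neighbors per round and $T$ rounds, its weights are exactly optimal and every client's mean squared gradient is $O(\sigma/\sqrt T+K/(MT))$, where $\sigma^2$ bounds the gradient variance. The first term shrinks by $\sqrt N$ when $N$ clients unknowingly share a loss. We prove that this rate is optimal among all randomized algorithms, up to one factor of $\log K$. The main step is a lower bound showing that optimal weights multiply the number of loss evaluations by nearly $K$, even with exact gradients. Under the per-example smoothness assumed for FedeRiCo, a variant with one neighbor per round also improves the exponent of $T$ from $1/2$ to $2/3$.

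## 1 Introduction

Federated learning (FL) (McMahan et al., 2017) lets clients train models together while their data stay local. When the clients' data differ, each client must also work out whose models are worth using.

FedeRiCo (Sui et al., 2022) treats this as a likelihood problem. It fits $K$ models $\Phi$ and a matrix of collaborator weights $\Pi$ by expectation-maximization (EM). For the negative log-likelihood $f$, its main theorem states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_\Phi f(\Phi^t,\Pi^t)\|_F^2=O(T^{-1/2}),
\qquad
\frac1T\sum_{t=1}^T\Delta_\Pi f(\Phi^t,\Pi^t)=O(T^{-3/4}),
\tag{1}
$$

where $\Delta_\Pi f$ is the gain from one EM update of the weights. The theorem assumes bounded gradients, bounded dissimilarity, and that every client evaluates every model in every round. It does not cover the few-neighbor protocol used in the experiments.

Both quantities in (1) can vanish at poor solutions. Consider two clients who train alone. One stops at a bad local minimum, although the other's model would serve it much better. EM never changes one-hot weights, so both quantities are zero. They are also zero if the clients share one model at which their large gradients cancel.

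We therefore ask for more: each client should use the best model in the pool, and that model should be nearly stationary for its own loss. These requirements interfere. A client that adopts a better model must retrain it, and the retrained model may then attract someone else. This paper determines the cost of meeting both.

**Our contributions.**

- We modify the two EM steps so that the weights are exactly optimal at every iterate. The gradient bound holds for each client, with any number $M$ of neighbors, and competes with the best combination of peers. Bounded gradients and bounded dissimilarity are not needed (Theorem 1 and Corollary 2).
- Under the assumptions of Sui et al., a variant with $M=1$ replaces the two rates in (1) by $\widetilde O(T^{-2/3})$ and zero (Theorem 3).
- We prove a lower bound of order $K/(MT\log K)$ for every randomized algorithm (Theorem 4). This determines the minimax rate up to $\log K$ (Corollary 6).

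**Paper outline.** Section 2 reviews earlier work. Section 3 presents the method and its guarantees, Section 4 gives the lower bounds, and Section 5 lists open questions. All proofs are in the appendix.

## 2 Related work for collaborator selection

**Mixture models.** Sui et al. derive (1) from the surrogate framework of Marfoq et al. (2021), who prove the same rates for mixtures over individual examples. Dieuleveut et al. (2021) study federated EM with variance reduction. FedSPD (Lin et al., 2024) saves communication by training one cluster model at a time. These works concern an aggregate objective or shared cluster models.

**Hard assignments.** HypCluster (Mansour et al., 2020) and IFCA (Ghosh et al., 2020) assign each client to the model with the smallest loss, and we use the same rule. Ding et al. (2024) combine it with exact gradient steps and prove an $O(1/T)$ rate for cluster-averaged gradients. Such averages allow cancellation between clients, which our criterion excludes. Continuing from a copy of the best model is familiar from population-based training (Jaderberg et al., 2017).

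**Weighting the peers.** Werner et al. (2023) obtain per-client nonconvex rates when clusters are separated. Kiselman and Levy (2026) learn weights for one target client, with a main analysis that assumes bounded gradients and time-invariant biases. Neither needs the exact losses that FedeRiCo and our method use.

The closest precursor of our M-step is MeritFed (Tupitsa et al., 2024), which combines the peers' gradients by approximately minimizing the target client's loss. FedFomo (Zhang et al., 2021) uses a related idea. We replace MeritFed's inner nonconvex problem by an explicit projection. These results do not guarantee that a client's model is its best choice in the pool.

**Oracle complexity.** Our variance reduction builds on SPIDER (Fang et al., 2018) and its nested and tree-based relatives (Zhou et al., 2018; Arora et al., 2023). Our lower bound uses the chain functions and random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020). The new ingredient is a search problem inside each link of the chain that costs $\Omega(K^2)$ evaluations. We know of no earlier lower bound for reaching stationarity and optimal weights together. The lower bounds involving noise are direct consequences of Arjevani et al. (2023).

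## 3 Federated Learning with Optimal Collaborator Weights

### 3.1 Problem Formulation

Client $i\in[K]$ has $n_i$ examples and average loss $F_i:\mathbb R^d\to\mathbb R$. Let $a_i=n_i/\sum_j n_j$. The pool is $\Phi=(\phi_1,\dots,\phi_K)$, and each row of $\Pi=(\pi_{ij})$ is a probability vector. Up to a constant, the negative log-likelihood of Sui et al. is

$$
f=\sum_i a_if_i,\qquad
f_i(\Phi,\Pi)=-\frac1{n_i}\log\sum_j\pi_{ij}e^{-n_iF_i(\phi_j)}.
$$

The posterior weights are $w_{ij}\propto\pi_{ij}e^{-n_iF_i(\phi_j)}$. All models start at a common point $\phi^0$.

**Assumption 1.** Each $F_i$ has an $L$-Lipschitz gradient, and $F_i(\phi^0)-\inf F_i\le\Delta$.

**Assumption 2.** Minibatches $\xi$ are independent across clients and draws. The estimate $g_i(x,\xi)$ has mean $\nabla F_i(x)$, and $\mathbb E\|g_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 3** (used only where stated). $\mathbb E\|g_i(x,\xi)-g_i(y,\xi)\|^2\le L^2\|x-y\|^2$.

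All three hold for minibatch gradients in the setting of Sui et al., where each example has a nonnegative $L$-smooth loss and the variance is bounded.

**Rounds.** Fix $M\in[K]$. In one round, a client sends and receives at most $M$ vectors and $M$ indices. It also makes one oracle call on a list of at most $2K$ points, of which at most $M$ are new to it. The call returns $F_i(x)$ and $g_i(x,\xi)$ at each listed point, for one fresh minibatch $\xi$. The algorithm analyzed in (1) uses this oracle with $M=K$.

**Criterion.** Define

$$
G_i=\sum_jw_{ij}\|\nabla F_i(\phi_j)\|^2,\qquad
\mathrm{Gap}_i=f_i(\Phi,\Pi)-\min_jF_i(\phi_j),
$$

and let $\mathcal E=\sum_i a_i(G_i+L\,\mathrm{Gap}_i)$. Appendix A shows that

$$
\|\nabla_\Phi f\|_F^2\le\sum_i a_iG_i,\qquad
0\le\Delta_\Pi f\le f(\Phi,\Pi)-\min_{\Pi'}f(\Phi,\Pi')=\sum_i a_i\mathrm{Gap}_i.
\tag{2}
$$

Bounds on $G_i$ and $\mathrm{Gap}_i$ therefore imply bounds of the form (1).

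### 3.2 Select-and-Project with all-to-all communication

The method runs for $R$ epochs, with $\tau$ minibatches per client in each. In epoch $t=0,\dots,R-1$, client $i$ does the following.

- **E-step (select).** Evaluate $F_i$ at every model in $\Phi^t$. Let $x_i^t$ be a model with the smallest loss, and put all of row $i$ of $\Pi^t$ on it.

- **M-step (project).** Obtain from each client $j$, including $i$, an average $\bar g_j$ of $\tau$ fresh stochastic gradients at $x_i^t$. Let $u_1,\dots,u_k$ be an orthonormal basis of their span. With $\mu=2\sqrt{\Delta/(kLR)}$, set

$$
v_i^t=\sum_{l=1}^k\frac{F_i(x_i^t+\mu u_l)-F_i(x_i^t)}{\mu}\,u_l,
\qquad
\phi_i^{t+1}=x_i^t-\frac{v_i^t}{L}.
\tag{3}
$$

If the span is trivial, take $v_i^t=0$.

**Remark 1.** A client updates its own copy of the selected model. It can always select that copy in the next epoch, so other clients cannot undo its progress.

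**Remark 2.** The vector $v_i^t$ approximates the projection of $\nabla F_i(x_i^t)$ onto the span. A larger span can only increase the norm of this projection, so unhelpful peers need not be identified.

**Theoretical convergence.** For $\lambda\in\mathbb R^K$, let

$$
\zeta_i(\lambda)=\sup_x\Big\|\nabla F_i(x)-\sum_j\lambda_j\nabla F_j(x)\Big\|.
$$

Write $G_i^t$ and $\mathrm{Gap}_i^t$ for the criteria at $(\Phi^t,\Pi^t)$.

**Theorem 1 (Convergence).** *Under Assumptions 1–2, $\mathrm{Gap}_i^t=0$ for all $i$ and $t$. For every client $i$ and every $\lambda\in\mathbb R^K$,*

$$
\frac1R\sum_{t<R}\mathbb EG_i^t\le
\zeta_i(\lambda)^2+2\sigma\|\lambda\|_2\sqrt{\frac{3L\Delta}{\tau R}}+\frac{3L\Delta}{R}.
$$

The method does not know $\lambda$. The $i$th unit vector always has $\zeta_i=0$. If $N$ clients have the loss $F_i$, uniform weights on them give $\zeta_i=0$ and $\|\lambda\|_2=N^{-1/2}$. No separation from the remaining clients is required.

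### 3.3 Communication-efficient protocol

**Scheduling.** Set $\tau=\lceil K/M\rceil$. An all-to-all exchange takes $\tau$ rounds if, in its $l$th round, client $i$ sends to clients $i+(l-1)M+1,\dots,i+lM$ modulo $K$. An epoch consists of four phases of $\tau$ rounds each:

1. Exchange and evaluate the models.
2. Exchange the selected indices, while evaluating one minibatch per round on the pool.
3. Exchange the requested gradient averages.
4. Evaluate the finite differences in (3).

**Corollary 2 ($M$ neighbors).** *Under Assumptions 1–2, let $T\ge4\tau$ and $R=\lfloor T/(4\tau)\rfloor$. The protocol uses at most $T$ rounds and has $\mathrm{Gap}_i^t=0$ throughout. For every client,*

$$
\frac1R\sum_{t<R}\mathbb EG_i^t\le
\inf_\lambda\left\{\zeta_i(\lambda)^2+10\sigma\|\lambda\|_2\sqrt{\frac{L\Delta}{T}}\right\}
+\frac{48KL\Delta}{MT}.
$$

**Tracking gradients along ancestors.** Standard variance reduction follows a slowly moving iterate, whereas our E-step can jump to a distant model. We instead track gradients along the ancestry of the whole pool. Call $x_i^t$ the *parent* of $\phi_i^{t+1}$, and send its index with the model.

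Fix powers of two $q=2^J\le R$ and an integer $B\ge1$. Let $q_t=\gcd(t,q)$ and $\nu=\lceil\log_2K\rceil+2$. For client $i$, the *increment* of a model $\phi$ in $\Phi^t$ is

- $\nabla F_i(\phi)$, if $q_t=q$;
- $\nabla F_i(\phi)-\nabla F_i(\phi')$ otherwise, where $\phi'$ is the ancestor of $\phi$ in epoch $t-q_t$.

In epoch $t$, client $i$ forms $\nu$ independent estimates of each increment. Each estimate averages $Bq_t$ fresh minibatches, and each minibatch is shared across all models and both ends of each difference.

Following the links $\phi\mapsto\phi'$ expresses $\nabla F_i(x_i^t)$ as a sum of at most $J+1$ increments. The client applies (3) to the span of all its estimates of these increments.

**Theorem 3 (Faster convergence).** *Under Assumptions 1–3, with the parameters in Appendix B, this variant uses at most $T$ rounds with $M=1$. It has $\mathrm{Gap}_i^t=0$ throughout, and every client satisfies*

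$$
\frac1R\sum_{t<R}\mathbb EG_i^t=
\widetilde O\left(K^{1/3}\Big(\frac{\sigma L\Delta}{T}\Big)^{2/3}+\frac{\sigma^2+KL\Delta}{T}\right).
$$

Here $\widetilde O$ hides logarithms of $K$ and $T$ only. None of our upper bounds depends on $d$ or on the dataset sizes. If full gradients are affordable, Corollary 2 applies with $\sigma=0$.

## 4 Lower Bounds

### 4.1 Effect of the number of neighbors

With exact gradients, local training reaches $G_i\le2L\Delta/Q$ after $Q$ evaluations per client. Our method spends a factor of order $K$ more in order to obtain $\mathrm{Gap}_i=0$ as well. One might hope to avoid this factor by sampling neighbors, remembering good collaborators, or tolerating a small average gap. The next theorem limits all such strategies.

**Theorem 4 (Cost of optimal weights).** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $Q\ge1$ and $L,\Delta>0$. There is a distribution over instances satisfying Assumption 1, with equal $n_i$ and dimension polynomial in $K$ and $Q$, such that every randomized algorithm making at most $KQ$ queries*

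$$(i,x)\mapsto(F_i(x),\nabla F_i(x))$$

*outputs $(\Phi,\Pi)$ with*

$$
\mathbb E\,\mathcal E(\Phi,\Pi)\ge\frac{cL\Delta}{\log K}\min\Big\{1,\frac KQ\Big\}.
$$

The queries may be fully sequential, and communication is unrestricted. A $T$-round protocol is covered with $Q=MT$.

The hard instance has many stages, each containing hidden chains of clients. When one client in a chain trains its model, the result attracts the next client but is not stationary for it. Each chain therefore contains a dissatisfied client until some chain is followed to its end, which opens the next stage. The chains are hidden in binary trees of decoys, and finding the end of even one takes $\Omega(K^2)$ queries.

### 4.2 Effect of gradient noise

**Proposition 5.** *Let $N$ divide $K$. There is a distribution over instances satisfying Assumptions 1–2, in which the clients form groups of $N$ with identical losses, such that every $T$-round algorithm has*

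$$
\mathbb EG_i\ge c\min\Big\{L\Delta,\ \sigma\sqrt{L\Delta/(NT)}\Big\}\quad\text{for every }i.
$$

*If Assumption 3 is also required, the bound is $c\min\{L\Delta,(\sigma L\Delta/(NT))^{2/3}\}$.*

Thus, for general stochastic oracles, the speedup in Corollary 2 and the exponent in Theorem 3 are optimal.

**Corollary 6 (Minimax rate).** *For $K\ge K_0$, the smallest worst-case value $\mathcal E^*$ of $\mathbb E\,\mathcal E$ achievable in $T$ rounds under Assumptions 1–2 satisfies*

$$
\frac{c}{\log K}\,\mathcal R\le\mathcal E^*\le48\,\mathcal R,
\qquad
\mathcal R=\min\left\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{T}}+\frac{KL\Delta}{MT}\right\}.
$$

In particular, one neighbor per round matches the worst-case all-to-all rate once $T\ge K^2L\Delta/\sigma^2$. With exact gradients, using fewer neighbors costs proportionally more rounds, up to $\log K$.

## 5 Conclusion and Future Work

We strengthened the FedeRiCo guarantee to exactly optimal weights and per-client stationarity, and determined the cost of this guarantee up to $\log K$. The upper bounds concern a modified algorithm, and they keep the exact loss evaluations of the original E-step.

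We do not know whether the $\log K$ gap can be closed or whether the factor $K^{1/3}$ in Theorem 3 is necessary. Theorem 4 counts evaluations, and a corresponding bound on transmitted bits is open. So is the optimal rate when losses must also be estimated from minibatches.

# Appendix

## A Derivations

Differentiation gives $\nabla_{\phi_j}f=\sum_i a_iw_{ij}\nabla F_i(\phi_j)$. Since $\sum_i a_iw_{ij}\le1$, Cauchy–Schwarz gives

$$\|\nabla_{\phi_j}f\|^2\le\sum_i a_iw_{ij}\|\nabla F_i(\phi_j)\|^2.$$

Summing over $j$ proves the first part of (2).

The minimum of $f_i$ over row $i$ of $\Pi$ is $\min_jF_i(\phi_j)$. An EM update does not increase $f$, and it gains no more than exact minimization does. This proves the second part.

Finally, the definition of the posterior gives $f_i=\sum_jw_{ij}F_i(\phi_j)+\mathrm{KL}(w_i\|\pi_i)/n_i$. Hence

$$
\mathrm{Gap}_i\ge\sum_jw_{ij}\Big(F_i(\phi_j)-\min_lF_i(\phi_l)\Big).
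\tag{4}
$$

## B Convergence Proofs

Fix a client $i$. Write $x_t=x_i^t$ and $v_t=v_i^t$, and let $p_t$ be the orthogonal projection of $\nabla F_i(x_t)$ onto the span used in (3). In both variants, the E-step gives $\mathrm{Gap}_i^t=0$ and $G_i^t=\|\nabla F_i(x_t)\|^2$.

**Lemma 7.** *For any sequence of spans, $\sum_{t<R}\|p_t\|^2\le3L\Delta$ and $\sum_{t<R}\|v_t\|^2\le8L\Delta$.*

*Proof.* Each finite difference is within $L\mu/2$ of the corresponding directional derivative. Hence $\|v_t-p_t\|^2\le kL^2\mu^2/4=L\Delta/R$. Since $v_t$ lies in the span, smoothness gives

$$
F_i(\phi_i^{t+1})\le F_i(x_t)-\frac{\langle p_t,v_t\rangle}{L}+\frac{\|v_t\|^2}{2L}
=F_i(x_t)-\frac{\|p_t\|^2-\|v_t-p_t\|^2}{2L}.
$$

The next E-step ensures $F_i(x_{t+1})\le F_i(\phi_i^{t+1})$. Telescoping proves the first bound. The second follows from $\|v_t\|^2\le2\|p_t\|^2+2L\Delta/R$. ∎

**Proof of Theorem 1.** Let $g=\sum_j\lambda_j\bar g_j$. Conditionally on the past, $g$ has mean $m_t=\sum_j\lambda_j\nabla F_j(x_t)$ and variance at most $\sigma^2\|\lambda\|_2^2/\tau$. Because $g$ lies in the span,

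$$
2\langle\nabla F_i(x_t),g\rangle=2\langle p_t,g\rangle
\le\|p_t\|^2+\|m_t\|^2+2\|p_t\|\,\|g-m_t\|.
$$

Take conditional expectations and use

$$
2\langle\nabla F_i(x_t),m_t\rangle-\|m_t\|^2
=\|\nabla F_i(x_t)\|^2-\|\nabla F_i(x_t)-m_t\|^2.
$$

Cauchy–Schwarz then gives

$$
\mathbb EG_i^t\le\zeta_i(\lambda)^2+\mathbb E\|p_t\|^2
+\frac{2\sigma\|\lambda\|_2}{\sqrt\tau}\sqrt{\mathbb E\|p_t\|^2}.
$$

Average over $t$, and apply concavity of the square root and Lemma 7. ∎

**Proof of Corollary 2.** Substitute $R\ge T/(8\tau)$ and $\tau\le2K/M$ into Theorem 1. ∎

**Proof of Theorem 3.**

*Estimation error.* Let $\rho_t=\max_j\|\phi_j^{t+1}-x_j^t\|$. Applying Lemma 7 to all clients gives $\sum_t\rho_t^2\le8K\Delta/L$ on every sample path.

If $q_t<q$, the squared distance from a model in epoch $t$ to its ancestor in epoch $t-q_t$ is at most $q_t\sum_{l=t-q_t}^{t-1}\rho_l^2$. Conditionally on the past, each estimate formed in epoch $t$ therefore has mean squared error at most

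$$
s_t^2=
\begin{cases}
\sigma^2/(Bq),&q_t=q,\\[2pt]
(L^2/B)\sum_{l=t-q_t}^{t-1}\rho_l^2,&q_t<q.
\end{cases}
$$

For each model, take the smallest squared error among its $\nu$ estimates. Let $X_t$ be the largest of these $K$ numbers. Markov's inequality, independence of the estimates and a union bound give

$$\Pr(X_t>us_t^2\mid\text{past})\le Ku^{-\nu}.$$

Integrating over $u\ge2$ yields $\mathbb E[X_t\mid\text{past}]\le3s_t^2$. Since $X_t$ covers every model, this bound applies whichever models are selected later.

The span used in an epoch contains the sum of the best estimates of the relevant increments, of which there are at most $J+1$. Increments from epoch $t$ are used only in epochs $t,\dots,t+q_t-1$. For each fixed value of $q_t<q$, the intervals $[t-q_t,t)$ are disjoint. Therefore

$$
\sum_t\mathbb E\|\nabla F_i(x_t)-p_t\|^2
\le(J+1)\sum_tq_t\,\mathbb EX_t
\le\frac{3(J+1)}B\Big(\frac{R\sigma^2}q+8qKL\Delta\Big).
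$$

By Pythagoras and Lemma 7,

$$
\frac1R\sum_t\mathbb EG_i^t\le\frac{3L\Delta}R+
\frac{3(J+1)}{BR}\Big(\frac{R\sigma^2}q+8qKL\Delta\Big).
\tag{5}
$$

*Parameters.* Let $\Lambda=\nu\lceil\log_2(2T)\rceil$. Take $R$ to be the largest power of two not exceeding

$$
\min\left\{\frac T{2K},\ \frac T{4\Lambda},\ \Big(\frac{T^2L\Delta}{K\sigma^2}\Big)^{1/3}\right\}.
$$

If this minimum is below one, keep the initial pool as the only iterate. The claim then follows from $\|\nabla F_i(\phi^0)\|^2\le2L\Delta$.

Otherwise set $B=\lfloor T/(4\Lambda R)\rfloor$, so that $BR\ge T/(8\Lambda)$. Let $q\le R$ be the power of two minimizing the last parenthesis in (5). Its minimum is $O(\sigma\sqrt{KL\Delta R}+\sigma^2+KL\Delta)$. Substituting into (5) gives the stated rate.

*Rounds.* Epoch $t$ takes at most $K$ rounds for the models, $\nu Bq_t$ rounds for sampling, and $\nu(J+1)$ rounds for finite differences. We have $\sum_tq_t=R(1+J/2)$ and $\nu(J+1)\le\Lambda$. The total is thus at most $RK+2\Lambda BR\le T$. ∎

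## C Lower Bound Proofs

Throughout, $c$ and $C$ denote positive absolute constants. In C.1–C.4, $K$ is sufficiently large.

### C.1 A search problem

Let

$$r=\lceil6\log_2K\rceil,\qquad P=\Big\lfloor\frac K{100(r+1)}\Big\rfloor.$$

A *maze* consists of $P$ complete binary trees with $2^r$ leaves each. In each tree, independently, a uniformly random root-to-leaf path is *marked*. The $P(r+1)$ marked nodes receive distinct, uniformly random *owners* in $[K]$. Every unmarked node receives an independent uniform owner among the remaining $K'=K-P(r+1)\ge0.99K$ clients. In particular, the owner of a marked node owns nothing else in the maze.

A searcher is told the owners of the roots, which count as *found*. A *test* names a client $i$ and a child $v$ of a found node, and reveals whether $i$ owns $v$. If it does, $v$ becomes found.

**Lemma 8.** *A randomized searcher making at most $K^2/1600$ tests finds a marked leaf with probability at most $1/4$.*

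*Proof.* We may fix the searcher's randomness.

*Few nodes are found.* Condition on the marked paths and their owners. A test of an unfound, unmarked node with at most $K/4$ earlier tests succeeds with conditional probability at most $1/(K'-K/4)\le4/K$. At most $K/400$ nodes receive more than $K/4$ tests. The expected number of unmarked nodes found is therefore at most $K/200$.

There are at most $K/100$ marked nodes. By Markov's inequality, more than $K/20$ nodes are found with probability at most $1/8$.

*Few found nodes reveal little.* Stop the searcher as soon as it has found more than $K/20$ nodes. It then tests at most $K/10$ distinct nodes.

Fix one tree, and condition on the marked paths of all other trees and on their owners. Record the owner of the fixed tree's root. Also record, in order of first test, the owner of every tested node outside the other marked paths. This record determines the run.

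Given the marked leaf of the fixed tree, a record specifying $j$ owners has probability at most $(K')^{-j}$. Compare this with a reference model in which all owners outside the other marked paths are independent and uniform among the $K'+r+1$ available clients. There the record has probability $(K'+r+1)^{-j}$. Since $j\le K/10+1$, the ratio is at most

$$
\exp\Big(\frac{(r+1)(K/10+1)}{K'}\Big)\le e^{(r+1)/8}\le2^{r/2}.
$$

In the reference model the record is independent of the marked leaf, so that leaf is tested with probability at most $K2^{-r}$. In the true model the probability is at most $K2^{-r/2}$. Summing over the trees gives at most $K^22^{-r/2}\le1/K\le1/8$. Adding the probability of stopping early proves the lemma. ∎

### C.2 The losses

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,2]$, equals $1$ on $[3,\infty)$, and satisfies $\Gamma'\le2$. Define

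$$
\begin{aligned}
b(t)&=\int_t^\infty\min\{1,\operatorname{dist}(u,[-1,1]\cup[5,\infty))\}\,du,\\
h(t)&=\int_t^\infty\min\{1,(4-|u|)_+\}\,du,\\
\psi(t)&=\int_0^t\min\{1,(u-10)_+\}\,du.
\end{aligned}
$$

Then $b=3$ on $[-1,1]$, $b=0$ on $[5,\infty)$, and $b'=-1$ on $[2,3]$. Also $0\le h\le7$, $h'=-1$ on $[-3,3]$, and $h=0$ on $[4,\infty)$.

Draw $m$ independent mazes, one for each *stage* $s\in[m]$. A vector $z\in\mathbb R^{n_0}$ has an *exit* coordinate $e_s$ for each stage and a coordinate $y_v$ for each node. Thus $n_0\le m(1+P2^{r+1})$. Set $e_0=5$ and $e_{m+1}=0$. For a node $v$ of stage $s$, let

$$
\gamma_v=\begin{cases}1,&v\text{ is a root},\\ \Gamma(|y_{\mathrm{parent}(v)}|),&\text{otherwise},\end{cases}
\qquad
\tilde y_v=\begin{cases}e_s,&v\text{ is a marked leaf},\\ y_v,&\text{otherwise}.\end{cases}
$$

With sums over the nodes of stage $s$, define

$$
\begin{aligned}
\delta_s&=\Big(\sum_v(|y_v|-1)_+^2\Big)^{1/2},\\
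\theta_s&=\Gamma(e_{s-1})\,(1-\Gamma(e_s))\,(1-\Gamma(\delta_s-10)),\\
Z_{is}&=\sum_{v\text{ owned by }i}\gamma_v\,(8-h(\tilde y_v)),\qquad A_{is}=1-e^{-Z_{is}}.
\end{aligned}
$$

Choose a small absolute constant $\kappa>0$, and then an absolute constant $\eta>0$ that is small relative to $\kappa$. Set

$$
H_i(z)=\sum_{s=1}^m\Big[b(e_s)+\kappa\Gamma(e_{s+1})h(e_s)+\psi(\delta_s)+\kappa(1-\theta_sA_{is})\Big].
\tag{6}
$$

The first two terms force the exits to open in order. The reward $A_{is}$ attracts a client when the parent of one of its nodes is switched on. The terms in $\delta_s$ prevent one query from testing many nodes.

Let $U\in\mathbb R^{d\times n_0}$ have uniformly random orthonormal columns, independent of the mazes. With $R_0=Cn_0/\eta$ for a large $C$, define

$$
\widehat F_i(x)=\big(1-\Gamma(\|x\|/R_0)\big)H_i(U^\top x)+\tfrac12(\|x\|-R_0)_+^2.
$$

**Lemma 9.** *Each $\widehat F_i$ is nonnegative and $L_0$-smooth for an absolute constant $L_0\ge1$, and $\widehat F_i(0)\le4m$. If $\|\nabla\widehat F_i(x)\|\le\eta$, then $\|x\|<2R_0$, and $z=U^\top x$ satisfies*

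$$
\|\nabla H_i(z)\|\le3\eta,\qquad |\widehat F_j(x)-H_j(z)|\le2\eta^2\quad\text{for all }j.
$$

*Proof.* Nonnegativity and the bound at $0$ follow from (6). All functions below have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere.

Each term of $Z_{is}$ has a bounded Hessian, and each coordinate occurs in at most three terms. Hence $Z_{is}$ is $C$-smooth. Since it is nonnegative, $\|\nabla Z_{is}\|^2\le CZ_{is}$. It follows that $A_{is}$ has gradient and Hessian bounded by $C$.

Where $\delta_s\ge10$, the function $\delta_s$ has unit gradient and bounded Hessian. Each summand of (6) therefore has gradient and Hessian bounded by $C$. Each coordinate occurs in at most three summands. So $H_i$ is $C$-smooth, its partial derivatives are bounded by $C$, and

$$\|\nabla H_i\|\le C\sqrt m,\qquad H_i(z)\le4m+C\sqrt m\,\|z\|.$$

The radial cutoff has gradient $O(1/R_0)$ and Hessian $O(1/R_0^2)$, and it vanishes for $\|x\|\ge3R_0$. The product rule now proves smoothness. It also shows that the first term of $\widehat F_i$ has gradient $O(\sqrt m)$. Thus $\|\nabla\widehat F_i(x)\|>1$ whenever $\|x\|\ge2R_0$.

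For $\|x\|<2R_0$,

$$\nabla\widehat F_i(x)=U\nabla H_i(z)+(\|x\|-R_0)_+\,x/\|x\|.$$

If a coordinate of $z$ has absolute value at least $15$, only $b$ or $\psi$ contributes to its partial derivative. That derivative is zero or has the sign of the coordinate. Hence $\langle z,\nabla H_i(z)\rangle\ge-Cn_0$. When $\|\nabla\widehat F_i(x)\|\le\eta$, taking the inner product with $x/\|x\|$ gives $(\|x\|-R_0)_+\le2\eta$. Both remaining claims follow. ∎

### C.3 Many clients are dissatisfied until the last exit opens

Given a pool $\Phi$, call client $i$ *satisfied* if some model $x_i$ in the pool has

$$\|\nabla\widehat F_i(x_i)\|\le\eta,\qquad \widehat F_i(x_i)\le\min_j\widehat F_i(\phi_j)+\eta.$$

**Lemma 10.** *Suppose every model $x$ in the pool with $\|x\|<3R_0$ has $|e_m|<1$, where coordinates refer to $U^\top x$. Then at least $P$ clients are not satisfied.*

*Proof.* We may assume that some client is satisfied. Consider any such client $i$ and $z=U^\top x_i$. By Lemma 9, $\|\nabla H_i(z)\|\le3\eta$.

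*Step 1: the open exits form a prefix.* Differentiating (6) gives

$$
\frac{\partial H_i}{\partial e_s}
=b'(e_s)+\kappa\Gamma(e_{s+1})h'(e_s)-\kappa\theta_s\frac{\partial A_{is}}{\partial e_s}
+\kappa\Gamma'(e_s)\,\omega_s,\qquad|\omega_s|\le9.
\tag{7}
$$

The first three terms are nonpositive. If $e_s\in[2,3]$, the sum is at most $-1+18\kappa\le-1/2$, which is impossible. So the last term vanishes, and $\sum_sb'(e_s)^2\le9\eta^2$.

Each $e_s$ is therefore within $3\eta$ of $[-1,1]$, in which case we call it *closed*, or within $3\eta$ of $[5,\infty)$, in which case we call it *open*. If $e_s$ were closed and $e_{s+1}$ open, (7) would be at most $-\kappa<-3\eta$. Hence the open exits are $e_1,\dots,e_k$ for some $k\ge0$. By hypothesis, $k<m$.

It follows that all terms $\Gamma(e_{s+1})h(e_s)$ vanish, that $\theta_s=0$ for $s\ne k+1$, and that $\sum_sb(e_s)=3(m-k)+O(\eta^2)$.

*Step 2: all satisfied clients have the same prefix.* For $s\ne k+1$, the gradient in the node coordinates of stage $s$ has norm $\psi'(\delta_s)$. Since $\psi=(\psi')^2/2$ wherever $\psi'<1$, these stages contribute $O(\eta^2)$ in total to $\sum_s\psi(\delta_s)$.

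For $s=k+1$ and $\delta_s>10$, that gradient is

$$
\big(\psi'(\delta_s)+\kappa\Gamma'(\delta_s-10)A_{is}\big)\nabla\delta_s-\kappa\theta_s\nabla_yA_{is}.
$$

Its norm is at least $\psi'(\delta_s)-C\kappa$. For small $\kappa$, this forces $\delta_s<11$. In every case, then, $\theta_{k+1}=1$ near $z$ and $\psi(\delta_{k+1})\le1/2$. For **every** client $j$, we obtain

$$
\widehat F_j(x_i)=3(m-k)+\kappa m+\psi(\delta_{k+1})-\kappa A_{j,k+1}(z)+O(\eta^2).
\tag{8}
$$

If two satisfied clients had different values of $k$, the one with the smaller value would gain at least $5/2-\kappa-O(\eta^2)>\eta$ by switching to the other's model. So $k$ is common to all satisfied clients. Fix $s=k+1$.

*Step 3: a satisfied owner switches on its marked node.* Suppose that $i$ owns a marked node $v$ of stage $s$. Then $Z_{is}=\gamma_v(8-h(\tilde y_v))\le8$.

The vector $\nabla_yA_{is}$ is supported on at most two coordinates, each of absolute value at most $4$. If $\delta_s>10$, these coordinates carry at most $18/100$ of $\|\nabla\delta_s\|^2=1$. The gradient in the remaining coordinates then gives

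$$
\psi'(\delta_s)\le4\eta,\qquad\psi(\delta_s)\le8\eta^2.
\tag{9}
$$

These bounds are trivial if $\delta_s\le10$.

We claim that if $\gamma_v\ge1/16$ at $x_i$, then $v$ is not a leaf and $|y_v|>3$ at $x_i$. Indeed, $|\tilde y_v|\le3$ would imply

$$\kappa\frac{\partial A_{is}}{\partial\tilde y_v}\ge\frac{\kappa e^{-8}}{16}>7\eta.$$

For a non-leaf, this and (9) give $|\partial H_i/\partial y_v|>3\eta$, a contradiction. For a leaf, $\tilde y_v=e_s$ is closed, so $|\tilde y_v|\le3$ does hold. All terms in (7) are nonpositive, so again the gradient exceeds $3\eta$. This proves the claim.

*Step 4: propagation along a marked path.* Suppose all owners on some marked path of stage $s$ are satisfied. The root has $\gamma_v=1$, so Step 3 applies to it.

Assume Step 3 applies to a node $v$ with owner $i$. Let $v'$ be its marked child, with owner $i'$. At $x_i$ we have $\gamma_{v'}=1$, and hence $A_{i's}\ge1-e^{-1}$. Since $i'$ is satisfied, (8) and (9) show that at $x_{i'}$,

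$$\kappa A_{i's}\ge\kappa(1-e^{-1})-\eta-O(\eta^2)\ge\kappa/2.$$

As $A_{i's}\le Z_{i's}\le8\gamma_{v'}$, we get $\gamma_{v'}\ge1/16$ at $x_{i'}$. Induction carries this inequality to the leaf, contradicting Step 3.

Every marked path of stage $s$ thus has an owner who is not satisfied. The $P$ paths have disjoint sets of owners. ∎

### C.4 Proof of Theorem 4

We simulate the oracle using maze tests. The simulation has a current stage $s$. It knows the mazes and columns of $U$ for all earlier stages, and the columns of the found nodes in stage $s$. When a marked leaf is found, the stage ends and everything about it is revealed.

Call $x$ *blind* if $\|x\|\ge3R_0$, or if every unknown coordinate of $U^\top x$ lies in $(-1,1)$.

*A blind query costs at most 338 tests.* If $\|x\|\ge3R_0$, the answer depends only on $x$. Otherwise, the following hold near $x$:

- the summands of (6) after stage $s$ are constant;
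- the summands before stage $s$ are known, because $\Gamma(e_s)=0$;
- in summand $s$, everything except $A_{is}$ depends only on known coordinates.

If $\delta_s\ge13$, then $\theta_s$ and its gradient vanish, and no test is needed. Otherwise, fewer than $169$ found nodes have $|y_v|>2$. Only their children and the roots can contribute to the value or gradient of $A_{is}$. Test each of these children for client $i$, and reveal the column of $\tilde y_v$ for each positive answer. This determines the oracle's response.

The simulation answers every query by this reduced formula, whether or not the query is blind.

*Queries are likely to be blind.* The simulation uses only revealed columns. Conditionally on its history, each unknown column is therefore uniform on the unit sphere orthogonal to the known columns. By Chebyshev's inequality, a given query or output point fails to be blind with probability at most $9n_0R_0^2/(d-n_0)$. Choose

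$$d\ge n_0+36n_0R_0^2(KQ+K).$$

With probability at least $3/4$, all queries and all $K$ output models are blind. On this event, the simulated and true runs coincide.

*The last stage is unlikely to end.* Until a stage ends, the simulation is a searcher for that stage's maze, using randomness independent of the maze. Let $c_1=1/(1600\cdot338)$. Call a stage *short* if it ends within $c_1K^2$ queries of its start. By Lemma 8, the expected number of short stages is at most $m/4$.

Set $m=\lceil2Q/(c_1K)\rceil$. Ending all stages within $KQ$ queries requires at least $m/2$ short stages. By Markov's inequality, this has probability at most $1/2$.

With probability at least $1/4$, then, the runs coincide, the last exit is unknown, and the outputs are blind. On this event, Lemma 10 gives at least $P$ clients who are not satisfied.

*Scaling.* Take $\phi^0=0$ and

$$F_i(x)=\frac{\Delta}{4m}\widehat F_i(x/\alpha),\qquad\alpha^2=\frac{L_0\Delta}{4mL}.$$

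By Lemma 9, these losses satisfy Assumption 1. For a client who is not satisfied, every output model obeys

$$
\|\nabla F_i(\phi_j)\|^2+L\Big(F_i(\phi_j)-\min_lF_i(\phi_l)\Big)\ge\frac{\eta^2L\Delta}{4mL_0}.
$$

By (4), the same lower bound holds for $G_i+L\,\mathrm{Gap}_i$, whatever $\Pi$ is. Therefore

$$
\mathbb E\,\mathcal E\ge\frac14\cdot\frac PK\cdot\frac{\eta^2L\Delta}{4mL_0}
\ge\frac{cL\Delta}{\log K}\min\Big\{1,\frac KQ\Big\}.\qquad∎
$$

### C.5 Proofs of Proposition 5 and Corollary 6

We use Theorem 3 of Arjevani et al. (2023). Their oracle returns exact function values and stochastic gradients on a list of points, using one fresh seed per call. For every list length, all $L,\Delta,\sigma>0$, and every $\varepsilon\le c'\sqrt{L\Delta}$, they give a distribution over single-client instances satisfying Assumptions 1–2 with the following property. Every randomized algorithm needs at least $cL\Delta\sigma^2/\varepsilon^4$ calls to query a point with $\mathbb E\|\nabla F\|\le\varepsilon$. If Assumption 3 is also required, the bound is $cL\Delta\sigma/\varepsilon^3$.

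**Proof of Proposition 5.** Give each group an independent instance from this distribution, and fix a client $i$. The other groups can be simulated without access to $F_i$. A $T$-round algorithm therefore makes at most $NT$ calls to the oracle for $F_i$.

One more call computes the posterior $w_i$ on the output pool. A final call queries a model drawn from $w_i$. Choose $\varepsilon^2$ to be a sufficiently small constant times the minimum in the statement, so that $NT+2$ is below the cited bound. Jensen's inequality then gives $\mathbb EG_i\ge\varepsilon^2$. ∎

**Proof of Corollary 6.** For the upper bound, output a uniformly random epoch and apply Corollary 2 with $\lambda$ equal to the $i$th unit vector. If $T<4\tau$ or $\mathcal R=L\Delta$, output the initial pool instead, for which $\mathcal E\le2L\Delta$.

For the lower bound, take the larger of the bounds from Theorem 4 with $Q=MT$ and from Proposition 5 with $N=1$. ∎
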